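# GROSS ERRORS AND LINEAR FUNCTIONS OF MULTIVARIATE LOCATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Suppose that $n-k$ of the observations $x_1,\dots,x_n\in R^m$ are a sample from a law symmetric about $\theta$, and that the other $k=\varepsilon n$ are arbitrary points chosen without seeing that sample. We ask how accurate a single estimator $t$ can be for each linear function $a'\theta$.

At the standard normal model the worst-case mean squared error of $a't$, $|a|=1$, is at least $\{1+(m+1)\varepsilon\}/n$ for every estimator. Thus the fraction $1/(m+1)$, known as the breakdown bound of M-estimators, limits the accuracy of all estimators.

Conversely, for $n\ge Cm\log^2n$ and $\varepsilon\le 1/(C\log n)$, we construct a randomized affine equivariant estimator whose error in any fixed direction, in units of the median deviation in that direction, is of order $n^{-1/2}+(\varepsilon m/n)^{1/2}+\varepsilon\log^{3/2}n$. This holds for every symmetric law that gives no mass to hyperplanes, without moments or ellipticity. Apart from the logarithm, the order cannot be improved. The construction is not computationally efficient.

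*Key words and phrases.* Robust estimation, affine equivariance, gross errors, high dimension, minimax risk, optimal design.

**1. Introduction.** An estimate $t$ of a location vector $\theta\in R^m$ is mostly used through its coordinates, contrasts and other linear functions $a't$. Suppose that a fraction $\varepsilon$ of the $n$ observations are gross errors. If $a$ is given in advance, a univariate robust estimator applied to the numbers $a'x_i$ has error of order $n^{-1/2}+\varepsilon$, whatever $m$ may be. These univariate estimates are not linear in $a$, so they are not the projections of any vector. Our subject is the price of requiring that they be.

Maronna (1976) found two effects of dimension on affine equivariant M-estimators. Their breakdown point is at most $1/(m+1)$, and the gross error sensitivity of the location estimate is at least about $m^{1/2}$. Later work removed both effects under its own criteria. Stahel (1981), Donoho (1982) and Rousseeuw (1985) obtained breakdown points near $1/2$. Chen, Gao and Ren (2018) showed that at the normal model the minimax order of $|t-\theta|$ is $(m/n)^{1/2}+\varepsilon$, and Novikov, Steurer and Tiegel (2023) treated norm error for classes of symmetric laws without moments. For one linear function, however, a norm bound is too large by the factor $m^{1/2}$ even when there are no outliers.

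We show that for linear functions the fraction $1/(m+1)$ is a limit for all estimators. If the good observations are $N(\theta,I)$, then every $t$ satisfies

$$\sup\; nE\{a'(t-\theta)\}^2\ \ge\ 1+(m+1)\varepsilon, \tag{1.1}$$

the supremum being over $\theta$, unit vectors $a$ and the outliers. If $t$ is equivariant, $a$ may be prescribed. A fraction $1/(m+1)$ of outliers can then bring the mean squared error of the first coordinate to twice that of the uncontaminated mean.

Our main result is that essentially nothing more is lost, even if the law is known only to be symmetric and to give no mass to hyperplanes. Let $s(a)$ be the median of $|a'(x-\theta)|$. For $n\ge Cm\log^2n$ and $\varepsilon\le1/(C\log n)$, and for outliers independent of the good observations, we construct an equivariant $t$ such that, for each $a$,

$$|a'(t-\theta)|=O_P\big(s(a)\{n^{-1/2}+(\varepsilon m/n)^{1/2}+\varepsilon\log^{3/2}n\}\big) \tag{1.2}$$

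uniformly in the dimension, the law and the outliers. The constant in the first term can be brought arbitrarily close to that of a given univariate M-estimator. In particular, if $m\log^2n=o(n)$ and $n\log^3n\le m^2$, one estimator can be $n^{1/2}$-consistent in every direction if and only if $\varepsilon=O(1/m)$. This allows of the order of $n/m$ outliers, whereas the first-order bias $\varepsilon m^{1/2}$ of an M-estimator reaches $n^{-1/2}$ with about $(n/m)^{1/2}$ of them.

The closest earlier work is that of Iverson, Kamath, Mouzakis and Smith (2026). For normal samples they obtain the order $\varepsilon+(\varepsilon m/n)^{1/2}$, up to logarithms, for a different quantity: the largest change in norm that alterations depending on the data can produce in an accurate estimator. The bound (1.1) concerns the error in a fixed direction under fixed outliers, and (1.2) covers laws for which the sample mean is useless. Lugosi and Mendelson (2024) obtain direction-dependent bounds for means under moment conditions; these hold for all directions on one event and so contain a term depending on the dimension. The wish for one estimator that serves many functionals is the plug-in property of Bickel and Ritov (2003). Efficient estimation of a center of symmetry, in fixed dimension and without gross errors, is treated by Stone (1975), Bickel (1982) and Gupta, Lee and Price (2023).

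Section 2 gives the assumptions and Section 3 the lower bounds. The estimator is built in Sections 4 and 5 and analyzed in Section 6. Section 7 contains consequences and the questions left open.

**2. Notation and general assumptions.** Euclidean norms and operator norms are written $|\cdot|$. The law of the good observations is $P$, and $\varepsilon=k/n$. We assume the following.

(A) If $x$ has law $P$, then $x-\theta$ and $\theta-x$ have the same law.

(B) Every hyperplane has $P$-measure zero.

(C) Of the $n$ observations, $n-k$ are independent with law $P$. The other $k$, the outliers, are fixed points in fixed unknown positions.

The outliers may depend on $P$, on $a$ and on each other. By conditioning, (C) covers random outliers independent of the good observations, and samples with fewer than $k$ outliers.

Fix $0<\delta\le1/2$ and a finite set $\Psi$ of functions on $R$ such that:

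(D) Each $\psi\in\Psi$ is odd and twice continuously differentiable, and $\psi'$ has compact support. One member $\psi_0$ is nondecreasing, with $\psi_0'=1$ on $[-1,1]$.

For $a\in R^m$ and $\psi\in\Psi$ put $y=a'(x-\theta)$ and

$$b(a,\psi)=E_P\psi'(y),\qquad \sigma^2(a,\psi)=E_P\psi^2(y)/b(a,\psi)^2 .$$

This $\sigma^2$ is the asymptotic variance of the univariate M-estimator of $a'\theta$ with score $\psi$. The length of $a$ acts as its tuning constant. The pair $(a,\psi)$ is called *regular* if $b(a,\psi)\ge\delta$.

EXAMPLES. (i) Let $s(a)$ be the smallest median of $|a'(x-\theta)|$. For $a\ne0$ the pair $(a/s(a),\psi_0)$ is regular, and its variance is at most $4\sup\psi_0^2$.

(ii) Let $P=(1-\gamma)N(\theta,V)+\gamma H$, where $0<\gamma<1$ and $H$ satisfies (A) and (B), and let $a'Va=1$. If $\psi$ is a nondecreasing smooth approximation to the minimax score of Huber (1964) and $\delta$ is small, then $(a,\psi)$ is regular. Its variance exceeds Huber's univariate minimax value by as little as we please, uniformly in $m$, $V$, $H$ and $a$.

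In Sections 4 to 6 we also assume:

(E) $n\ge3$, $\ n\ge C_*m\log^2n$ and $k\le n/(C_*\log n)$.

In those sections $C_1$ denotes constants depending only on $\delta$ and $\Psi$. A number $\tau\in(0,1/4]$ will be fixed in terms of them at the end, and $c,C$ denote positive constants that may also depend on $\tau$. Their values may change from line to line. The constant $C_*\ge1$ is chosen last. It forces $n$ to be as large as we need, and we use this without comment.

**3. Lower bounds.** In this section $P=N(\theta,I)$, $1\le k<n$, and constants are absolute. Estimators may be randomized and need not be equivariant. Suprema are over $\theta$, unit vectors $a$, and the positions and values of the outliers. For an orthogonally equivariant estimator, rotation shows that they do not change if $a$ is fixed.

THEOREM 1. *Every estimator satisfies* (1.1). *If the supremum in* (1.1) *is finite, then also*

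$$\sup|Ea'(t-\theta)|\ \ge\ (km)^{1/2}/n. \tag{3.1}$$

The proof correlates the error with a part of the sample, as in the tracing arguments of differential privacy (see Cai, Wang and Zhang, 2021).

PROOF. Let $R=\sup E\{a'(t-\theta)\}^2$ be finite. Draw $\theta$ from $N(0,\gamma^2I)$, draw all $n$ observations from $N(\theta,I)$, and independently draw a uniform $k$-subset $S$ of the indices. Put

$$e=t-\theta,\qquad w=\bar x-\theta,\qquad u=\sum_{i\in S}(x_i-\theta).$$

Given $\theta$, $S$ and $(x_i)_{i\in S}$, the data satisfy (C) and $u$ is fixed. Hence

$$E(u'e)^2\le R\,E|u|^2=Rkm,\qquad E|e|^2\le Rm. \tag{3.2}$$

Now condition instead on everything except $S$. Let $\hat V$ be the sample covariance matrix with divisor $n-1$. By the formulas for sampling without replacement,

$$u'e\ \text{ has mean }\ k\,w'e\ \text{ and variance }\ k(1-\varepsilon)\,e'\hat Ve. \tag{3.3}$$

Let $\beta=(1+n\gamma^2)^{-1}$. From the posterior law of $\theta$ we have $w=\beta\bar x+g$ and $e=d+g$. Here $d=t-(1-\beta)\bar x$, and $g$ is $N(0,(1-\beta)I/n)$ and independent of the data and of $t$. Since $E|d|^2\le Rm$ and $E|\beta\bar x|^2=\beta m/n$, we have $E(\beta\bar x'd)\to0$ as $\gamma\to\infty$. Terms odd in $g$ have mean zero, so that

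$$Ew'e\to m/n,\qquad Ee'\hat Ve\ge(1-\beta)m/n,$$

$$E(w'e)^2\ge 2E\{(w'e)|g|^2\}-E|g|^4\to m(m+2)/n^2 .$$

By (3.2) and (3.3),

$$Rkm\ge k^2m(m+2)/n^2+k(1-\varepsilon)m/n,$$

which is (1.1). Finally $Eu'e\to km/n$, while the first conditioning bounds $Eu'e$ by $E|u|\le(km)^{1/2}$ times the left member of (3.1). ∎

The next result shows that the loss is not due to rare large errors.

THEOREM 2. *If $m\le n$, then for every estimator*

$$\sup\Pr\big[\,|a'(t-\theta)|>c\{n^{-1/2}+(\varepsilon m/n)^{1/2}+\varepsilon\}\big]>1/100 .$$

PROOF. Let $\alpha=1/100$, and suppose that $\Pr(|a'(t-\theta)|>r)\le\alpha$ in all cases. We bound $r$ below by a multiple of each of the three terms.

Use the experiment of the preceding proof, with a further independent $N(0,I)$ vector $z$. Each of the following seven inequalities fails with probability at most $\alpha$:

$$|u'e|\le r|u|,\qquad |z'e|\le r|z|,\qquad |u|^2\le km/\alpha,\qquad |z|^2\le m/\alpha,$$

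$$|z'e|\ge\alpha|e|,\qquad |\hat V|\le C/\alpha,\qquad (u'e-kw'e)^2\le k|\hat V||e|^2/\alpha .$$

The first two follow from the hypothesis by conditioning. The sixth uses $E|\hat V|\le C$ for $m\le n$, and the last uses (3.3). Together they give $k|w'e|\le Cr(km)^{1/2}$ with probability at least $0.93$.

As $\gamma\to\infty$, the joint law of $w$ and $t-\bar x$ comes within $o(1)$ in total variation of one in which $w$ is $N(0,I/n)$ and independent of $t-\bar x$. Under the latter, symmetry and the Paley–Zygmund inequality show that $w'e=|w|^2+w'(t-\bar x)$ is at least $m/(4n)$ with probability at least $3/32$. Since $3/32>0.07$, we get $r\ge c(km)^{1/2}/n$.

The other two terms come from classical two-point arguments. For two centers at distance $n^{-1/2}$, the laws of the clean samples are within $0.4$ in total variation, so $2r\ge n^{-1/2}$. For two centers at distance $\varepsilon/4$, there is one law that is an $\varepsilon/4$-contamination of both normal laws. In either representation a sample from it has at most $k$ outliers with probability at least $3/4$. Hence $2r\ge\varepsilon/4$. ∎

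For normal data with known covariance these bounds are easy to approach, by the resilience idea of Steinhardt, Charikar and Valiant (2018).

THEOREM 3. *Let $k<n/2$ be known, and let $\bar x_G$ be the mean of the good observations. There is an estimator such that, for every unit vector $a$,*

$$\big[E\{a'(t-\bar x_G)\}^2\big]^{1/2}\le\{(km)^{1/2}+Ck\log^{1/2}n\}/(n-2k).$$

*In particular* (3.1) *is asymptotically exact if $k=o(n)$ and $k\log n=o(m)$.*

PROOF. For a set $J$ of $n-k$ indices, let $D(J)$ be the maximum of $|\sum_{i\in S}(x_i-\bar x_J)|$ over $S\subset J$ with $|S|\le k$. Choose $J$ to minimize $D$ and put $t=\bar x_J$. Taking $S=J\setminus G$ gives $|t-\bar x_{J\cap G}|\le D(G)/(n-2k)$. Also

$$|a'(\bar x_{J\cap G}-\bar x_G)|\le k\max_{i\in G}|a'(x_i-\bar x_G)|/(n-2k).$$

The maximum has $L^2$ norm at most $C\log^{1/2}n$. The inequality $\Pr(\chi_m>m^{1/2}+v)\le e^{-v^2/2}$, applied to at most $n^k$ sets $S$, bounds the $L^2$ norm of $D(G)$ by $(km)^{1/2}+Ck\log^{1/2}n$. ∎

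This method relies on light tails. Under (A) and (B) alone, every observation may be extreme in some direction, as happens with many independent Cauchy coordinates. We shall therefore pool univariate estimates instead of discarding observations.

**4. The univariate estimates.** Put the observations in uniformly random order; this is the only randomization. The first $\lceil\tau n\rceil$ form the pilot sample, with empirical law $P_1$.

All computations are made in the affine coordinates determined by the first $m+1$ affinely independent pilot observations, and the result is mapped back. This makes the estimator affine equivariant. Whenever a choice is needed we take the first admissible element of a countable set, or the element of least norm of a compact convex set. If some step cannot be carried out, $t$ is the sample mean; on the event of Lemma 1 this almost surely does not occur.

Among points $z$ with rational coordinates, let $\theta_0$ minimize

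$$D(z)=\sup_a|E_{P_1}\tanh(a'(x-z))|$$

to within $1/n$. Call $(a,\psi)$ *accepted* if $\hat b=E_{P_1}\psi'(a'(x-\theta_0))>\delta/2$, and in that case put

$$\hat\sigma^2=\hat b^{-2}E_{P_1}\psi^2(a'(x-\theta_0))+\delta/4 .$$

Thus $\delta/4\le\hat\sigma^2\le C_1$.

LEMMA 1. *There is an event $A_1$, determined by the pilot sample and of probability at least $1-n^{-2}$, on which every regular pair is accepted, the accepted vectors $a$ form a bounded set, and every accepted pair satisfies*

$$|a'(\theta_0-\theta)|\le C/\log n,\qquad b\ge\delta/3,\qquad \sigma^2\le\hat\sigma^2\le\sigma^2+\delta/2 .$$

PROOF. For a sample of size $n'$, with probability at least $1-e^{-v}$, the empirical and true probabilities of all half-spaces differ by at most an absolute constant times $\{(m+v)/n'\}^{1/2}$. This follows from Theorem 8.3.23 of Vershynin (2018) and the bounded differences inequality. The outliers add at most $k/(\tau n)$. By (E), we may take for $A_1$ the event that $P_1$ and $P$ differ on all half-spaces by at most $\kappa=C/\log n$. On $A_1$, the two expectations of any continuous function of $a'x$ differ by at most $\kappa$ times its total variation.

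By (B) and compactness, the largest $P$-measure of a slab of width $v$ tends to zero with $v$. Letting $z\to\theta$ through rational points and using (A), we get $D(\theta_0)\le2\kappa+1/n$. Thus, for every $a$, the decreasing function $f(u)=E_P\tanh(a'(x-\theta)-u)$ satisfies $f(0)=0$ and $|f(u_0)|\le5\kappa$, where $u_0=a'(\theta_0-\theta)$.

Let all the $\psi'$ vanish outside $[-K,K]$. For a regular pair the slab $|a'(x-\theta)|\le K$ has $P$-measure at least $c$. For an accepted pair the same holds for the slab $|a'(x-\theta_0)|\le K$, which proves boundedness. Hence $f'\le-c$ on $[-1,1]$ in the first case and on $[u_0-1,u_0+1]$ in the second. In both cases $c\min(|u_0|,1)\le5\kappa$, so $|u_0|\le C\kappa$. The pilot estimates of $E_P\psi'(y)$ and $E_P\psi^2(y)$ therefore have errors at most $C\kappa$, and the remaining assertions follow. ∎

From now on we take $\theta_0$ as the origin. The vectors $a/\hat\sigma$ of the accepted pairs form a bounded set. They span $R^m$, because $(a,\psi_0)$ is accepted for all small $a$. Acceptance is an open condition, so we can choose finitely many accepted pairs $(a_j,\psi_j)$, $j=1,\dots,N$, with rational $a_j$, such that

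$$a/\hat\sigma\in(1+\tau)\,\mathcal C\quad\text{for every accepted pair}. \tag{4.1}$$

Here $\mathcal C$ is the convex hull of the vectors $\pm\alpha_j$, and $\alpha_j=a_j/\hat\sigma_j$. Write $\mu(z)=(\alpha_j'z)_{j\le N}$.

Fix $r>0$ with $r\le\delta^{1/2}/4$ and $2r\sup|\psi''|\le\tau\delta/6$ for all $\psi\in\Psi$. For a set $G$ of observations, let $u_j(G)$ be the smallest root in $[-r,r]$ of

$$\sum_{x\in G}\psi_j(a_j'x-u)=0, \tag{4.2}$$

or $0$ if there is none. Put $Y_j(G)=u_j(G)/\hat\sigma_j$. Then $|Y_j(G)|\le1/2$ always, and $|\mu_j(\theta)|\le1/2$ on $A_1$.

LEMMA 2. *Condition on a pilot sample in $A_1$. Let $B$ consist of a set $G$ of $\ell-h$ new good observations and of $h\le\tau\ell$ arbitrary points. There are a random vector $\xi\in[-1,1]^N$ and a random index set $F$, both functions of $G$, such that:*

(i) *$\xi$ and $-\xi$ have the same law;*

(ii) *$\ell E\xi_j^2\le(1-\tau)^{-3}$ and $E\exp(2\ell^{1/2}|\xi_j|)\le C_1$;*

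(iii) *$\Pr(j\in F)\le3e^{-c\ell}$;*

(iv) *for $j\notin F$, $\ Y_j(G)=\mu_j(\theta)+\xi_j$ and $|Y_j(B)-Y_j(G)|\le Ch/\ell$.*

PROOF. Fix $j$ and drop it from the notation. Let $\bar\psi$ and $\bar\psi'$ be the averages over $G$ of $\psi(y)$ and $\psi'(y)$, where $y=a'(x-\theta)$. Declare $j\notin F$ if

$$|\bar\psi|\le\delta r/16\quad\text{and}\quad\bar\psi'\ge(1-\tau/2)b .$$

Hoeffding's inequality gives (iii).

For $j\notin F$, the average of $\psi(y-v)$ has derivative at most $-(1-\tau)b\le-\delta/4$ on $|v|\le2r$. It has exactly one zero $v_0$ there, and

$$|v_0|\le|\bar\psi|/\{(1-\tau)b\}\le r/4 .$$

Put $\xi_j=v_0/\hat\sigma$ for $j\notin F$ and $\xi_j=0$ for $j\in F$. Reflecting $G$ about $\theta$ preserves $F$ and changes the sign of $\xi$, which proves (i). The bound on $v_0$, with $\hat\sigma\ge\sigma$ and Hoeffding's inequality, proves (ii).

Since $|a'\theta|\le r/4$, for $j\notin F$ the only root of (4.2) in $[-r,r]$ is $u(G)=a'\theta+v_0\in[-r/2,r/2]$. Adding $h\ge1$ points changes the sum in (4.2) by at most $h\sup|\psi|$. Let $d=5h\sup|\psi|/\{\delta(\ell-h)\}$. If $d\le r/2$, the new sum changes sign within distance $d$ of $u(G)$ and has no zero in the rest of $[-r,r]$. Otherwise $|u(B)-u(G)|\le2r\le4d$. This proves (iv). ∎

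**5. Pooling.** Put $L=46\log n$. Choose the block length $\ell=\lceil C\log n\rceil$ so that $3e^{2L-c\ell}\le n^{-8}$, with $c$ from Lemma 2(iii). Put $\lambda=\tau\ell^{1/2}$; then $\lambda\le L/2$. Split the observations after the pilot into as many blocks $B_1,\dots,B_T$ of length $\ell$ as possible, so that $T\ell\ge(1-2\tau)n$.

Define an even convex loss by

$$\rho(0)=\rho'(0)=0,\qquad \rho''(u)=2\exp\{\min(\lambda|u|,L)\}.$$

For a probability vector $\pi$ on $\{1,\dots,N\}$ write

$$M(\pi)=\sum_j\pi_j\alpha_j\alpha_j',\qquad |z|_\pi^2=z'M(\pi)z .$$

If $M(\pi)$ is nonsingular and $v\in R^N$, let $Z_\pi(v)$ be the unique minimizer in $z$ of $\sum_j\pi_j\rho(\alpha_j'z-v_j)$.

LEMMA 3. *The map $Z=Z_\pi$ is odd, and $Z(\mu(z)+v)=z+Z(v)$. For $v,\tilde v\in[-1,1]^N$:*

(i) $|Z(v)|_\pi^2\le\sum_j\pi_j\rho(v_j)$.

(ii) *$|Z(v)|_\pi\le3$ and $\sum_j\pi_j(|\alpha_j'Z(v)|-1-L/\lambda)_+^2\le e^{-L/2}$.*

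(iii) *If $|v_j-\tilde v_j|\le d$ for all $j$ outside a set $F$, then*

$$|Z(v)-Z(\tilde v)|_\pi^2\le9d^2\sum_j\pi_j\exp\{\lambda\max(|v_j|,|\tilde v_j|)\}+4e^L\pi(F).$$

PROOF. The first two properties follow from uniqueness. Since $\rho''\ge2$, the criterion at $z=0$ exceeds its minimum by at least $|Z(v)|_\pi^2$. This gives (i).

The minimum is at most $\rho(1)\le e^\lambda$. For $0\le u_0\le L/\lambda$ we have $\rho(u)\ge e^{\lambda u_0}(|u|-u_0)_+^2$, and therefore

$$\sum_j\pi_j(|\alpha_j'Z(v)|-1-u_0)_+^2\le e^{\lambda(1-u_0)}.$$

The choices $u_0=1$ and $u_0=L/\lambda$ give (ii).

For (iii), move the argument linearly from $v$ to $\tilde v$ in unit time. Differentiating the normal equations shows that the velocity $\dot z$ of the minimizer is the least squares fit to $\tilde v-v$ with weights $w_j=\pi_j\rho''(r_j)/2$, where the $r_j$ are the current residuals. Since $\pi_j\le w_j\le e^L\pi_j$,

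$$|\dot z|_\pi^2\le\sum_jw_j(\alpha_j'\dot z)^2\le\sum_jw_j(\tilde v_j-v_j)^2\le d^2\sum_jw_j+4e^L\pi(F).$$

The function $\rho''$ varies by at most a factor $e$ over an interval of length $1/\lambda$. Integrating twice gives $\rho''(u)/2\le e\{1+\lambda^2\rho(u)\}$. Moreover $\lambda^2\rho(u)\le2e^{\lambda|u|}$, and $\sum_j\pi_j\rho(r_j)$ is at most the value of the criterion at $z=0$. Thus

$$\sum_jw_j\le3e\sum_j\pi_j\exp\{\lambda\max(|v_j|,|\tilde v_j|)\},$$

and integration over time proves (iii). ∎

The estimator is

$$t=T^{-1}\sum_{i=1}^Tz_i,\qquad z_i=Z_{\pi_i}(Y(B_i)),\qquad \pi_i=(1-2\tau)p_i+\tau p_1+\tau q_i. \tag{5.1}$$

The probability vectors $p_i$ and $q_i$ are computed from the pilot and the blocks before $B_i$. The first controls the variance in every direction. The second prevents the effects of the outliers from adding up. Their definitions and properties are deterministic.

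Let $W_i=\sum_{s\le i}z_sz_s'$, $W_0=0$ and $\eta=\tau/18$. Let $p_i$ maximize

$$\eta\operatorname{tr}\{M(p)W_{i-1}\}+\log\det M(p) \tag{5.2}$$

over probability vectors $p$. Log-determinant regularization is known in online learning; see Christiano (2014). With $M_i=M(p_i)$, the first-order condition is

$$\operatorname{tr}\{(\eta W_{i-1}+M_i^{-1})(M(p)-M_i)\}\le0\quad\text{for all }p. \tag{5.3}$$

For $i=1$ this gives the inequality $\alpha_j'M_1^{-1}\alpha_j\le m$ of Kiefer and Wolfowitz (1960). Writing $|z|_0=|z|_{p_1}$, we obtain for $a\in\mathcal C$

$$a'M_1^{-1}a\le m,\qquad |a'z|\le m^{1/2}|z|_0\le(m/\tau)^{1/2}|z|_{\pi_i}. \tag{5.4}$$

LEMMA 4. *For every $j$,*

$$\sum_i(\alpha_j'z_i)^2\le(1+C_1\tau)\sum_i|z_i|_{\pi_i}^2+Cm .$$

PROOF. Let $\Phi_i$ be the maximum of (5.2), for $1\le i\le T+1$. By Lemma 3(ii), $\eta|z_i|_{p_i}^2\le\tau$, so $Q=M_i^{-1}-\eta z_iz_i'$ is positive definite. For any $M=M(p)$, (5.3) gives

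$$\begin{aligned}\eta\operatorname{tr}(MW_i)+\log\det M&\le\eta\operatorname{tr}(M_iW_{i-1})+m-\operatorname{tr}(QM)+\log\det M\\&\le\eta\operatorname{tr}(M_iW_{i-1})-\log\det Q .\end{aligned}$$

Hence

$$\Phi_{i+1}-\Phi_i\le-\log(1-\eta|z_i|_{p_i}^2)\le\eta|z_i|_{p_i}^2/(1-\tau).$$

On the other hand, let $p$ be $\tau p_1$ plus mass $1-\tau$ at $j$. This shows that

$$\Phi_{T+1}\ge\eta(1-\tau)\alpha_j'W_T\alpha_j+m\log\tau+\Phi_1.$$

Combine the two bounds and use $(1-2\tau)|z|_{p_i}^2\le|z|_{\pi_i}^2$. ∎

To define $q_i$ we keep track of every possible guess about where the outliers are. The construction combines projected gradient steps (Zinkevich, 2003) with multiplicative weights over subsets of rounds, a device of Ben-David, Pál and Shalev-Shwartz (2009).

Let $h_0=\lceil4\log n/\log\log n\rceil$, so that $h_0\le\tau\ell$, $h_0!\ge n^3$ and $\ell^{h_0}\le n^5$. A *deletion* is a pair $(i,I)$, where $I$ is a nonempty set of at most $h_0$ positions in $B_i$. There are at most $n^5$ deletions in each block. The *effect* of a deletion is

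$$\Delta(i,I)=z_i-Z_{\pi_i}(Y(B_i\setminus I)).$$

A *guess* $S$ is a set of deletions in distinct blocks.

Each guess carries a vector $a^S\in\mathcal C$, initially $0$, and treats its deletions in the order of their blocks. Put $\Lambda=4+2L/\lambda$. A deletion with effect $\Delta$ is *exceptional* for $S$ if the current vector satisfies $(a^S)'\Delta>\Lambda$; in that case $a^S$ is left unchanged. Otherwise $a^S$ is replaced by the projection on $\mathcal C$, in the norm $\|a\|=(a'M_1^{-1}a)^{1/2}$, of

$$a^S+(m/V)^{1/2}M_1\Delta .$$

Here $V$ is the sum of $|\Delta|_0^2$ over the nonexceptional deletions of $S$ up to and including this one. No step is made if $V=0$.

Just before block $i$, choose for each guess a probability vector $q^S$ such that $a^S=\sum_jc_j\alpha_j$ with $|c_j|\le q_j^S$. Let $f_i(S)$ be the number of exceptional deletions that $S$ has met so far. Define $q_i$ as the average of the $q^S$ with weights proportional to

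$$\omega_i(S)=n^{16f_i(S)-7|S|}.$$

This completes the definition of $t$. It uses neither $P$ nor $k$.

LEMMA 5. *For every guess $S$, with sums extending over its deletions,*

$$\max_{a\in\mathcal C}\Big|a'\sum_S\Delta\Big|\le\Lambda|S|+19\,m^{1/2}\Big(|S|\sum_S|\Delta|_0^4\Big)^{1/4}.$$

PROOF. We first show that at most half the deletions of any guess are exceptional. Let $z=Z_{\pi_i}(v)$ with $v\in[-1,1]^N$. If $|(a^S)'z|>\Lambda/2$ just before block $i$, Jensen's inequality gives

$$\sum_jq_j^S(|\alpha_j'z|-1-L/\lambda)_+^2>1.$$

By Lemma 3(ii) and $\pi_i\ge\tau q_i$, such guesses have at most a fraction $e^{-L/2}/\tau$ of the total weight. An effect is a difference of two such vectors $z$. So each deletion in block $i$ is exceptional for at most a fraction $2e^{-L/2}/\tau\le n^{-22}$ of the weight.

In one block the total weight therefore grows by a factor of at most $1+n^{16}n^5n^{-22}=1+1/n$. Initially it is at most $(1+n^{-7})^{n^6}\le e$, so it never exceeds $e^2\le n$. Thus $16f_{T+1}(S)\le7|S|+1$, and $f_{T+1}(S)\le|S|/2$.

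Next let $\Delta_1,\Delta_2,\dots$ be the effects of the nonexceptional deletions of $S$, omitting initial zeros. Let $a_\nu$ be the vector before step $\nu$, and let $\gamma_\nu=(m/V_\nu)^{1/2}$ be the step size. Projection does not increase distances, so for $a\in\mathcal C$

$$(a-a_\nu)'\Delta_\nu\le\frac{\|a_\nu-a\|^2-\|a_{\nu+1}-a\|^2}{2\gamma_\nu}+\frac{\gamma_\nu|\Delta_\nu|_0^2}{2}.$$

The $\gamma_\nu$ are nonincreasing, the squared diameter of $\mathcal C$ is at most $4m$, and $\sum_\nu|\Delta_\nu|_0^2V_\nu^{-1/2}\le2V^{1/2}$ for the final value $V$. Summing, and using $a_\nu'\Delta_\nu\le\Lambda$, we get

$$\sum_\nu(a'\Delta_\nu-\Lambda)\le3(mV)^{1/2}\le3m^{1/2}\Big(|S|\sum_S|\Delta|_0^4\Big)^{1/4}.$$

The exceptional deletions of $S$ form another guess, of at most half the size, and the effect of a deletion does not depend on the guess containing it. Apply the same bound to that guess, and continue until no deletion is left. Each deletion is counted once, and $3\sum_{\nu\ge0}2^{-\nu/4}<19$. Since $\mathcal C$ is symmetric, the lemma follows. ∎

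**6. Accuracy of the estimator.**

THEOREM 4. *Given $\delta$ and $\Psi$, the constants $\tau$, $C_*$ and $C$ can be chosen so that the following holds under* (A)–(E). *There is an event $A$ of probability at least $1-1/n$ such that the affine equivariant estimator* (5.1) *satisfies, for every regular pair $(a,\psi)$,*

$$\big[E\{a'(t-\theta)\}^21_A\big]^{1/2}\le\Big(\frac{\sigma^2(a,\psi)+\delta}{n}\Big)^{1/2}+C\Big(\frac{\varepsilon m}{n}\Big)^{1/2}+C\varepsilon\log^{3/2}n. \tag{6.1}$$

*Moreover, with the supremum extending over all regular pairs,*

$$\big[E\sup\{a'(t-\theta)\}^21_A\big]^{1/2}\le C(m/n)^{1/2}+C\varepsilon\log^{3/2}n. \tag{6.2}$$

PROOF. Let $h_i$ be the number of outliers in $B_i$, and put $\Gamma=\sum_ih_i^4e^{2h_i}$. The random ordering gives $\Pr(h_i\ge h)\le(\ell\varepsilon)^h/h!$, and $\ell\varepsilon\le1$ by (E). Hence

$$E\Gamma\le CT\ell\varepsilon\le Ck,\qquad\Pr(\max_ih_i>h_0)\le n^{-2}. \tag{6.3}$$

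Let $A=A_1\cap\{\max_ih_i\le h_0\}$. Until the last step we condition on the positions of the outliers and on the pilot sample, and assume that $A$ occurs.

Let $G_i$ be the good part of $B_i$, and let $\xi_i$ and $F_i$ be given by Lemma 2. They are independent of the earlier blocks, and hence of $\pi_i$. Write

$$z_i=\theta+U_i+\zeta_i+\Delta_i,$$

where

$$U_i=Z_{\pi_i}(\xi_i),\qquad \zeta_i=Z_{\pi_i}(Y(G_i)-\mu(\theta))-U_i,\qquad \Delta_i=z_i-Z_{\pi_i}(Y(G_i)).$$

The $U_i$ are bounded and, given the earlier blocks, symmetric. They are therefore martingale differences.

We bound the three terms in the norm $|\cdot|_{\pi_i}$. Since $\rho(u)\le u^2+\lambda|u|^3e^{\lambda|u|}$, Lemmas 2(ii) and 3(i) give

$$E|U_i|_{\pi_i}^2\le(1+C_1\tau)/\ell. \tag{6.4}$$

Lemma 3(iii) with $d=0$, and the choice of $\ell$, give

$$E|\zeta_i|_{\pi_i}^2\le4e^LE\pi_i(F_i)\le4n^{-8}. \tag{6.5}$$

If $h_i=0$, then $\Delta_i=0$. Otherwise apply Lemma 3(iii) to $Y(B_i)-\mu(\theta)$ and $Y(G_i)-\mu(\theta)$, with $d=Ch_i/\ell$. Since $\lambda d\le h_i$,

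$$|\Delta_i|_{\pi_i}^2\le C(h_i/\ell)^2e^{h_i}\sum_j\pi_{ij}e^{\lambda|\xi_{ij}|}+Ce^L\pi_i(F_i).$$

Squaring, and using Jensen's inequality and Lemma 2(ii) and (iii), we obtain

$$E|\Delta_i|_{\pi_i}^4\le C\ell^{-4}h_i^4e^{2h_i}. \tag{6.6}$$

We now pass to a fixed direction $\alpha_j$. For a sequence $w=(w_i)$ of random vectors put

$$\|w\|_*^2=E\sum_i|w_i|_{\pi_i}^2,\qquad\|w\|_j^2=E\sum_i(\alpha_j'w_i)^2 .$$

By (5.4), $\|w\|_j\le(m/\tau)^{1/2}\|w\|_*$. Put $R=(T/\ell)^{1/2}$. By (6.4)–(6.6),

$$\|U\|_*\le(1+C_1\tau)R,\qquad\|\zeta\|_*\le n^{-3},\qquad\|\Delta\|_*\le C\Gamma^{1/2}/\ell .$$

Recall that $\theta_0$ is the origin. By Lemma 1, both norms of the constant sequence $\theta$ are at most $CT^{1/2}/\log n\le\tau R$. By (E), $Cm^{1/2}\le\tau R$. Lemma 4 gives

$$\|z\|_j\le(1+C_1\tau)\|z\|_*+Cm^{1/2}.$$

Applying the triangle inequality to both members, and using the martingale property, we find

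$$\Big[E\Big(\alpha_j'\sum_iU_i\Big)^2\Big]^{1/2}=\|U\|_j\le(1+C_1\tau)R+C(m\Gamma)^{1/2}/\ell. \tag{6.7}$$

The true sets of outliers in the contaminated blocks form a guess $S$ with $|S|\le\min(k,\Gamma)$, and its effects are the corresponding $\Delta_i$. Lemma 5, (6.6) and Jensen's inequality give

$$\Big[E\max_{a\in\mathcal C}\Big(a'\sum_i\Delta_i\Big)^2\Big]^{1/2}\le\Lambda k+C(m\Gamma)^{1/2}/\ell. \tag{6.8}$$

By (5.4), the corresponding quantity for the $\zeta_i$ is at most $(Tm/\tau)^{1/2}n^{-3}\le\tau R$.

Add these bounds and divide by $T$. Since $T\ell\ge(1-2\tau)n$ and $\ell\Lambda\le C\log^{3/2}n$,

$$\big[E\{\alpha_j'(t-\theta)\}^2\big]^{1/2}\le(1+C_1\tau)n^{-1/2}+C(m\Gamma)^{1/2}/n+C\varepsilon\log^{3/2}n .$$

The left member is a seminorm in the vector $\alpha_j$, so the bound holds throughout $\mathcal C$. By Lemma 1 and (4.1), it holds for the vector $a$ of any regular pair after multiplication by $(1+\tau)(\sigma^2+\delta/2)^{1/2}$. Since $\sigma^2\le C_1$, we can fix $\tau$ so small that the first term is at most $\{(\sigma^2+\delta)/n\}^{1/2}$. Removing the conditioning by Minkowski's inequality and (6.3) proves (6.1).

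For (6.2), replace (6.7) by

$$E\max_{a\in\mathcal C}\Big(a'\sum_iU_i\Big)^2\le mE\Big|\sum_iU_i\Big|_0^2=m\sum_iE|U_i|_0^2\le CmR^2$$

and conclude in the same way. ∎

**7. Some consequences.** Take $\Psi=\{\psi_0\}$ and $\delta=1/2$. Example (i) then turns (6.1) into (1.2), with absolute constants. Theorem 2 shows that the first two terms of (1.2) have the best possible order, and that the third is best possible apart from the logarithm.

Now let $m$ and $k$ depend on $n$. Call a sequence of estimators *$n^{1/2}$-consistent in every direction* if $n^{1/2}a'(t-\theta)/s(a)$ is bounded in probability as $n\to\infty$, uniformly in $a\ne0$ and in all data satisfying (A)–(C).

COROLLARY 1. *Let $m\log^2n=o(n)$. Affine equivariant estimators that are $n^{1/2}$-consistent in every direction exist if $km=O(n)$ and $k^2\log^3n=O(n)$. No estimators have this property unless $km=O(n)$ and $k^2=O(n)$. In particular, if also $n\log^3n\le m^2$, the condition $\varepsilon=O(1/m)$ is necessary and sufficient.*

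PROOF. The first two assertions follow from (1.2) and Theorem 2. If $n\log^3n\le m^2$, then $km=O(n)$ implies $k^2\log^3n=O(n)$. ∎

Below this threshold the univariate information bound is attained. Following Huber (1964), define the Fisher information $I(F)$ of a law $F$ on $R$ as the supremum of $(\int\psi'dF)^2/\int\psi^2dF$ over continuously differentiable $\psi$ with compact support and nonzero denominator.

COROLLARY 2. *Let $m\log^2n$, $km$ and $k^2\log^3n$ all be $o(n)$. There are affine equivariant estimators $t_n$ with the following property. Whenever* (A)–(C) *hold for each $n$, with centers $\theta_n$, and the law of $a_n'(x-\theta_n)$ converges weakly to $F$,*

$$\limsup_n\ E\min\big[n\{a_n'(t_n-\theta_n)\}^2,K\big]\le1/I(F)\quad\text{for every }K<\infty .$$

PROOF. Since $F$ is symmetric, odd functions suffice in the definition of $I(F)$. Take a sequence $\psi_1,\psi_2,\dots$ of smooth odd functions with compact support, dense among these for uniform convergence of the function and its derivative. Use Theorem 4 with $\Psi=\{\psi_0,\dots,\psi_\nu\}$ and $\delta=1/\nu$. Let $\nu\to\infty$ so slowly that (E) holds and the last two terms of (6.1) are $o(n^{-1/2})$.

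If $\int\psi_j'dF>0$, then $(a_n,\psi_j)$ is eventually regular, and its variance tends to $\int\psi_j^2dF/(\int\psi_j'dF)^2$. Take the infimum over $j$. ∎

Under the same growth conditions, Example (ii) shows that Huber's univariate minimax variance can be approached in every direction, for any fixed amount $\gamma<1$ of symmetric contamination satisfying (B). Symmetric contamination thus carries no penalty for dimension in this range, while unrestricted outliers carry the penalty (1.1).

Several questions remain. The independence of the outliers from the good observations is used in Section 6, and we do not know whether Theorem 4 survives without it. The outliers in Theorem 1 are chosen jointly, and we do not claim (1.1) for outliers drawn independently from one law. We have not determined the best powers of $\log n$ in (E) and in the last term of (6.1). Finally, the estimator searches over all directions and all guesses. It shows what is statistically possible, and a practical algorithm with the same accuracy is still to be found.
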